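# A Short Proof of the Control-Limit Property in a Two-State Model of Prostate Cancer Active Surveillance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Denton and Morgan model biopsy decisions in active surveillance as a finite-horizon, two-state partially observable Markov decision process (POMDP), with irreversible progression and biopsies that give no false positives. Their principal structural result states that a control-limit policy is optimal if prostate-specific antigen (PSA) results are ignored. We give a short proof that uses only concavity and two identities. The same proof allows any finite-valued PSA test that is conditionally independent of the biopsy, and so settles the general case they conjectured for this model. We also give one brief argument for their two approximation bounds, with corrected constants, and show by example that the printed constant can fail.

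*Keywords:* Control-limit policy, Imperfect inspection, Medical decision making, Partially observable Markov decision process, Prostate cancer

## 1. Introduction

Many men with low-risk prostate cancer postpone treatment and enter active surveillance (AS). They are followed with PSA tests, which are harmless but noisy, and with biopsies, which are burdensome and may miss a high-risk tumor. A natural rule is to biopsy when the probability of high-risk cancer exceeds a threshold. Such a rule is called a *control-limit policy*.

Li et al. (2021) formulated this problem as a two-state POMDP, the AS-POMDP model. We take the optimality of a control-limit policy (their Proposition 3) as their main theorem, since it is the mathematical result singled out in their abstract. It assumes that decisions ignore PSA. With PSA, they give a sufficient condition on the parameters and leave the general statement as a conjecture.

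We prove the control-limit property for all parameter values of that model, with or without PSA. The idea is to leave beliefs unnormalized. A biopsy then amounts to paying a fee, multiplying the high-risk mass by the false-negative rate, and deferring. Two identities show that if the advantage of a biopsy increases with the high-risk mass at one epoch, it also does so at the preceding epoch.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 treats the approximation bounds. Section 5 contains the entire proof of the main theorem and does not depend on Section 4. Section 6 applies the theorem to the published parameters, and Section 7 concludes.

## 2. Literature Review

### 2.1. Applications

Zhang et al. (2012) obtained a control-limit policy for a one-time biopsy referral in prostate cancer screening. In AS, a negative biopsy returns the patient to surveillance, so both actions have a continuation value. Schedules of repeated fallible tests were studied by Özekici & Pliska (1991) and Parmigiani (1996).

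The closest work is Li et al. (2021), and we know of no other proof for their model. They first prove two lemmas on the ordering of the linear pieces of the value function. They then argue by induction and contradiction, exchanging two consecutive actions and comparing three intersection points.

### 2.2. Methodology Literature

De Angelis et al. (2022) solved a continuous-time, infinite-horizon analogue with a Brownian signal, and obtained a threshold rule by free-boundary methods. Y. Li (2026) proved Ross's threshold conjecture for two-site moving-target search by a combinatorial analysis of action sequences. That model has no signal corresponding to PSA.

Several of our ingredients are known. Unnormalized beliefs are standard. Y. Li (2026) uses them, along with the fact that the state transition contracts log-odds, whose counterpart below is the inequality $u_i\ge 0$. Identity (4) is a multiplicative version of the classical argument that admission control preserves convexity in queueing models (see Koole, 2006). In Section 4, the grid approximations go back to Lovejoy (1991), and the accumulation of one-step errors follows Pineau et al. (2003).

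### 2.3. Contributions to the Literature

Our contribution is a monotonicity property that survives both the choice of action and the PSA update. It replaces the analysis of individual linear pieces by a direct induction, and it removes the restriction on PSA at no extra cost. No result of Li et al. (2021) is used. For completeness, Proposition 1 gives corrected forms of their Theorems 1 and 2, and Corollary 1 recovers their Theorem 3.

## 3. POMDP Model Formulation

The AS-POMDP model rests on three assumptions.

**Assumption 1.** *The hidden state is a Markov chain on low-risk (LR) and high-risk (HR) cancer. At the end of each epoch, LR becomes HR with probability $p\in[0,1]$. The state HR is absorbing.*

**Assumption 2.** *Given the current state and action, the PSA and biopsy results are independent of each other and of the past.*

**Assumption 3.** *A positive biopsy ends the process, with no further cost.*

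*Decision Epochs and Actions.* At each epoch $t=1,\dots,T$, the decision-maker defers or conducts a biopsy, and then sees that epoch's test results. We write $n_t=T-t+1$ for the number of epochs remaining.

*Observation Probabilities.* The PSA result lies in a finite set $I$. Result $i$ has probability $\ell_i$ in LR and $h_i$ in HR. A biopsy is always negative in LR, and is negative with probability $\gamma\in[0,1]$ in HR. PSA does not affect costs, transitions or exit, so optimizing over policies that ignore it is the special case $|I|=1$.

*Reward Function.* Rewards are negative costs. A biopsy costs $c\ge0$, and an epoch in HR without a positive biopsy costs $d\ge0$. In the notation of Li et al. (2021), $c=-\eta$ and $d=-\theta$. Their normalization $c+d=1$ is not needed.

*Value Function.* Let $b$ be the probability of HR at the start of an epoch. The expected immediate reward $r(b,a)$ is $-db$ for deferral and $-c-\gamma db$ for biopsy. With $V_{T+1}=0$, the optimality equations are

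$$V_t(b)=\max_a\Big\{r(b,a)+\sum_o \mathbb P(o\mid b,a)\,V_{t+1}\big(\Lambda(b\mid a,o)\big)\Big\}. \tag{1}$$

The sum runs over the observations of positive probability that do not end the process, and $\Lambda(b\mid a,o)$ is the conditional probability of HR at the next epoch.

## 4. Solution Methods

### 4.1. Exact Solution Method

Write (1) as $V_t=HV_{t+1}$. The expected reward of a fixed decision tree for epochs $t,\dots,T$ is an affine function of $b$, called an *α-vector*. The function $V_t$ is the maximum of these finitely many α-vectors. If $v$ is the maximum of some α-vectors for epoch $t+1$, then $Hv$ is the maximum over the trees that continue with one of them after each observation (Smallwood & Sondik, 1973).

### 4.2. Point-based Approximation Method

Fix finite nonempty grids $B_t\subset[0,1]$, and set $\hat V_T=\bar V_T=V_T$. Li et al. (2021) use two approximations for $t<T$.

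- The lower approximation $\hat V_t$ keeps one maximizing α-vector of $H\hat V_{t+1}$ at each point of $B_t$, and takes their maximum.
- The upper approximation requires $0,1\in B_t$. It is $\bar V_t=U_tH\bar V_{t+1}$, where $U_t$ is linear interpolation on $B_t$.

Let $\delta=2\max_{t<T}\max_{b\in[0,1]}\operatorname{dist}(b,B_t)$, the $\ell_1$ covering radius of the grids in the belief simplex. Let $\rho=\max\{d,c+\gamma d\}$, the range of the expected immediate reward over all states and actions.

**Proposition 1.** *Put $E_t=\tfrac12(T-t)(T-t+3)\rho\delta$.*

*(a) For arbitrary grids, $0\le V_t-\hat V_t\le E_t$.*

*(b) If every grid contains $0$ and $1$, then $\hat V_t\le V_t\le\bar V_t$ and*

$$\|\bar V_t-\hat V_t\|_\infty\le \frac{E_t}{2}\le\frac{(T-t)(T-t+1)}2\,\rho\delta .$$

Theorems 1 and 2 of Li et al. (2021) bound each of the two errors by the last expression, but with $\rho$ replaced by the within-state range $R=\max\{c,|c-(1-\gamma)d|\}$. We do not prove those versions, because both can fail. The Appendix contains the counterexamples and the proof of Proposition 1.

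## 5. Structural Properties

### 5.1. Control-limit Type Policy

Let $x,y\ge0$ be unnormalized masses on LR and HR, and define the optimal cost

$$W_t(x,y)=-(x+y)\,V_t\Big(\frac y{x+y}\Big),\qquad W_t(0,0)=0 .$$

For each PSA result $i$, put

$$x_i=(1-p)\ell_i x,\qquad y_i=p\ell_i x+h_i y .$$

Note that $\sum_i(x_i+y_i)=x+y$. Finally, let

$$G_t(x,y)=dy+\sum_{i\in I}W_{t+1}(x_i,y_i). \tag{2}$$

Both $W_t$ and $G_t$ are positively homogeneous of degree one.

**Lemma 1.** *With optimal continuation, deferral costs $G_t(x,y)$ and biopsy costs $c(x+y)+G_t(x,\gamma y)$. Hence*

$$W_t(x,y)=\min\{G_t(x,y),\ c(x+y)+G_t(x,\gamma y)\}, \tag{3}$$

*and $G_t$ and $W_t$ are continuous and concave.*

*Proof.* By homogeneity, assume $x+y=1$. Under deferral, $x_i$ and $y_i$ are the probabilities of observing $i$ and starting the next epoch in LR and HR, respectively. The corresponding term of (1) is therefore $-W_{t+1}(x_i,y_i)$.

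A biopsy costs $c(x+y)$ and removes the mass $(1-\gamma)y$ before any delay cost is charged. By Assumption 2, the remaining masses $(x,\gamma y)$ evolve as under deferral. This gives (3).

Continuity and concavity follow by induction from $W_{T+1}=0$, since sums, minima and linear substitutions preserve them. □

For a function $F$ of $(x,y)$, define

$$\Delta F(x,y)=F(x,y)-F(x,\gamma y)-c(x+y).$$

By Lemma 1, $D_t:=\Delta G_t$ is the advantage of biopsy over deferral. The next lemma is the key step.

**Lemma 2.** *Let $t<T$. If $D_{t+1}(x,y)$ is nondecreasing in $y$ for every $x$, then so is $D_t(x,y)-(1-\gamma)dy$.*

*Proof.* Write $W,G,D$ for the functions at epoch $t+1$. By (3),

$$\begin{aligned}W(x,y)&=c(x+y)+G(x,\gamma y)+\min\{D(x,y),0\},\\ W(x,\gamma y)&=G(x,\gamma y)-\max\{D(x,\gamma y),0\}.\end{aligned}$$

Subtracting gives

$$\Delta W(x,y)=\min\{D(x,y),0\}+\max\{D(x,\gamma y),0\}, \tag{4}$$

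so $\Delta W$ is nondecreasing in $y$.

Replacing $y$ by $\gamma y$ leaves $x_i$ unchanged and turns $y_i$ into $\gamma y_i+u_i$, where $u_i=(1-\gamma)p\ell_i x\ge0$. Thus (2) and $\sum_i(x_i+y_i)=x+y$ give

$$D_t(x,y)-(1-\gamma)dy=\sum_i\Delta W(x_i,y_i)+\sum_i\big[W(x_i,\gamma y_i)-W(x_i,\gamma y_i+u_i)\big]. \tag{5}$$

Fix $x$ and increase $y$. Then $x_i$ and $u_i$ stay fixed, and $y_i$ does not decrease. The first sum is nondecreasing by (4). The second is nondecreasing because a concave function has nonincreasing increments over intervals of fixed length. □

**Theorem 1.** *Consider the AS-POMDP model of Section 3, with any parameter values and any finite set of PSA results. Let $1\le t\le T$ and $k_t=(1-\gamma)d\,n_t-c$.*

*(a) If $k_t\le0$, deferral is optimal at every belief.*

*(b) If $k_t>0$, there is $b_t^*\in[0,1)$ such that deferral is the only optimal action for $b<b_t^*$, and biopsy is the only optimal action for $b>b_t^*$.*

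*In particular, a control-limit policy is optimal, whether or not decisions use PSA.*

*Proof.* Suppose that $W_{t+1}$ is linear with $y$-coefficient $d\,n_{t+1}$, as it is for $t=T$. By (2), $G_t$ is linear with $y$-coefficient $d\,n_t$, so

$$D_t(x,y)=k_ty-cx. \tag{6}$$

If $k_t\le0$, then $D_t\le0$ and $W_t=G_t$, so the supposition holds one epoch earlier. Since $k_t$ is nonincreasing in $t$, this proves (a). It also proves (6) at the last epoch $\tau$ with $k_\tau>0$, if there is one.

In that case $(1-\gamma)d>0$, and $D_\tau$ is strictly increasing in $y$. By Lemma 2, so is $D_t$ for every $t\le\tau$. In particular $D_t(0,1)>D_t(0,0)=0$, while $D_t(1,0)=-c\le0$. By continuity, $D_t(1-b,b)$ vanishes at some $b_t^*\in[0,1)$. For $b<1$, homogeneity gives

$$D_t(1-b,b)=(1-b)\,D_t\Big(1,\frac b{1-b}\Big).$$

The last factor is strictly increasing in $b$. The advantage of biopsy is therefore negative below $b_t^*$ and positive above it. □

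The case $|I|=1$ is Proposition 3 of Li et al. (2021). The case $|I|=3$ is their conjecture for the AS-POMDP model.

**Remark 1.** The proof of their Proposition 3 starts from the assertion that never conducting a biopsy is optimal at $b=0$. At epoch $T-1$ that plan costs $pd$, whereas a single biopsy at epoch $T$ costs $c+\gamma pd$. The assertion thus fails when $(1-\gamma)pd>c$. Theorem 1 shows that their conclusion holds for these parameters as well.

### 5.2. Static vs. Dynamic Policy

The following observation, and the idea of its proof, are those of Theorem 3 of Li et al. (2021).

**Corollary 1.** *If PSA is ignored and the initial belief is fixed, every deterministic policy is equivalent to a biopsy schedule fixed at diagnosis. This includes the optimal control-limit policy.*

*Proof.* When $|I|=1$, each action has only one observation after which surveillance continues. By induction, all patients remaining at epoch $t$ have the same history, and so receive the same action. □

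## 6. Results

The base case of Li et al. (2021) has $c=d=1/2$. Their sufficient condition with PSA (their Corollary 1) assumes $c<(1-\gamma)d$, so it does not cover this case. Theorem 1 does.

All four of their cohorts have $1/2<1-\gamma<1$. Deferral is therefore optimal at epoch $T$, and every earlier epoch has a unique threshold. By (6), the last threshold is $b^*_{T-1}=1/(2(1-\gamma))$, whatever the progression rate and PSA distributions.

| Cohort | Sensitivity $1-\gamma$ | $b^*_{T-1}$ |
|---|---|---|
| Johns Hopkins | 0.7184 | 0.696 |
| UCSF | 0.7431 | 0.673 |
| Toronto | 0.7949 | 0.629 |
| PRIAS | 0.7614 | 0.657 |

Table 1: The last biopsy threshold under equal weights, using the sensitivities reported by Li et al. (2021).

## 7. Conclusions

In the finite-horizon, two-state AS-POMDP model, the control-limit property follows from concavity and identities (4) and (5). PSA results enter only through a sum, so the conjectured general case is no harder than the case without PSA.

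The proof is unchanged if the progression rate and PSA distributions vary with the epoch. It does use a constant biopsy cost and sensitivity, irreversible progression, and the absence of false positives. We make no claim about models without these features or with more than two hidden states.

## Appendix

### Proof of Proposition 1

Fix $t<T$, and put $K=n_t\rho$ and $f=H\hat V_{t+1}$. An α-vector for epoch $t$ takes values in $[-K,0]$ on $[0,1]$, so its slope lies in $[-K,K]$. Hence $f$ and $\hat V_t$ are $K$-Lipschitz functions that agree on $B_t$. Also, $H$ is monotone, and $H(v+e)\le Hv+e$ for constants $e\ge0$.

(a) We have $\hat V_t\le V_t$, because $\hat V_t$ is a maximum of fewer α-vectors. Every belief is within $\delta/2$ of $B_t$, so $f\le\hat V_t+K\delta$. If $V_{t+1}\le\hat V_{t+1}+e$, it follows that $V_t\le\hat V_t+K\delta+e$.

(b) Convexity and induction give $V_t\le U_tV_t\le\bar V_t$. Adjacent grid points are at most $\delta$ apart. Interpolation with weights $\lambda$ and $1-\lambda$ therefore changes a $K$-Lipschitz function by at most $2\lambda(1-\lambda)K\delta\le K\delta/2$. If $\bar V_{t+1}\le\hat V_{t+1}+e$, then

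$$\bar V_t\le U_tf+e=U_t\hat V_t+e\le\hat V_t+K\delta/2+e .$$

Both claims follow by induction, since $\sum_{j=t}^{T-1}n_j\rho\delta=E_t$. The last inequality in (b) holds because $m(m+3)\le2m(m+1)$ for integers $m\ge0$. □

### Counterexamples to the Bounds with Constant $R$

Both examples take $p=0$ and an uninformative PSA test.

*Lower approximation.* Let $T=2$, $\gamma=0$, $c=1/3$, $d=2/3$ and $B_1=\{0\}$. Then $R=1/3$ and $\delta=2$, so the printed bound at $t=1$ is $2/3$. The α-vector kept at $b=0$ is that of never conducting a biopsy, so $\hat V_1(1)=-4/3$. An immediate biopsy gives $V_1(1)=-1/3$. The error is $1>2/3$.

*Upper approximation.* Let $d=1/(2-\gamma)$ and $c=(1-\gamma)d$ with $0<\gamma<1$, so that $R=c$. For $T\ge2$, put $s=1/(4T)$ and

$$B_t=\{0,1\}\cup\{js:\ 0\le j\le4T,\ j\equiv t \pmod 2\}.$$

Then $\delta=2s$, and the printed bound at $t=1$ is $c(T-1)/4$.

Set $v_t(b)=(V_t(b)+n_tdb)/c$, and define $\bar v_t$ from $\bar V_t$ in the same way. With $w=1-b+\gamma b$, equation (1) becomes

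$$v_t(b)=\max\{v_{t+1}(b),\ n_tb-1+w\,v_{t+1}(\gamma b/w)\},\qquad v_T=0 .$$

The functions $\bar v_t$ obey the same recursion followed by $U_t$. Both recursions define functions that are jointly continuous in $(\gamma,b)\in(0,1]\times[0,1]$. It therefore suffices to show that $\bar v_1(1/T)-v_1(1/T)>(T-1)/4$ at $\gamma=1$ for some $T$.

At $\gamma=1$ the recursion is $v_t(b)=v_{t+1}(b)+(n_tb-1)^+$, so $v_1(1/T)=0$. Let $X_t$ be a symmetric random walk with steps $\pm s$, started at $X_0=4s=1/T$ and absorbed at $0$. It cannot reach $1$ by time $T$. By the choice of grids, $(U_tg)(X_{t-1})=\mathbb E[g(X_t)\mid X_{t-1}]$ for every function $g$. Since $\mathbb EX_t=1/T$,

$$\bar v_1(1/T)=\sum_{t=1}^T\mathbb E(n_tX_t-1)^+\ \ge\ \frac{T+1}2-\sum_{t=1}^T\mathbb P(X_t>0).$$

The probabilities $\mathbb P(X_t>0)$ do not depend on $T$, and they tend to zero because the simple random walk is recurrent. The right side is thus $T/2-o(T)$, which exceeds $(T-1)/4$ for large $T$. For such $T$, the printed bound fails for all $\gamma<1$ sufficiently close to $1$. □
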